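# Gradual Layer-Wise Rank Selection Is Near-Optimal for Layers with Gaussian Inputs: A Shrinkage-Driven Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank compression must decide which directions of each layer to keep. Experiments suggest making this decision gradually, during training, and separately for each layer. The usual error bounds do not compare the outcome with the best low-rank model. We prove such a comparison for squared error when the compressed layers read independent Gaussian inputs. The rest of the network may be any Lipschitz nonlinear map, and it is refitted optimally as compression proceeds.

Our procedure repeatedly shrinks each layer by the inverse of its own sensitivity matrix and permanently deletes directions that have become insensitive. At rank $k$, its error is at most $(k+1)/(k+1-r)$ times that of the best model of rank $r\le k$, up to an arbitrarily small additive term. This factor does not depend on dimension, depth, the number of compressed layers, or any Lipschitz constant. For bounded networks the procedure runs in randomized polynomial time, given query access and a polynomial bound on the mean squared gradient. Assuming the Unique Games Conjecture, any smaller factor is NP-hard to achieve when the number of compressed layers is unbounded. In contrast, one-shot spectral truncation followed by local fine-tuning can lose an unbounded factor. For tree-structured multilinear networks, we obtain the same upper bound for all hidden layers simultaneously.

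## 1 Introduction

Replacing weight matrices by low-rank factors is a standard way to fit a large network onto a small device. Its success depends on the choice of the retained subspaces. These choices interact through the nonlinear parts of the network, so a joint search is expensive.

[Guo and Yu, 2025] proposed selecting each layer's rank independently and truncating after every round of low-rank training. They bounded the loss caused by truncation through a product of spectral norms. They also observed that truncating during training works better than truncating afterwards.

Two questions remain. First, a perturbation bound does not say whether some other low-rank model is far better. Can independent, irreversible decisions compete with the best joint choice of ranks, subspaces and remaining weights? Second, does gradual selection achieve anything that one truncation followed by fine-tuning cannot?

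We answer both questions affirmatively for squared error and layers with independent Gaussian inputs. Our procedure keeps the loop of training and truncating, but it uses a different shrinkage rule and a different truncation score. The shrinkage removes explained variance from every surviving direction at the same rate. While more than $k$ directions survive, at most an $r/(k+1)$ fraction of what is removed can come from the best rank-$r$ model.

Our contributions are the following.

- **Near-optimal subspaces.** For arbitrary Lipschitz networks in this Gaussian setting, with optimal refitting, we attain the factor $(k+1)/(k+1-r)$ up to a small additive error (Theorem 1). Rank $\lceil r/\gamma\rceil+r$ therefore gives the factor $1+\gamma$.
- **Near-optimal rank allocation.** Given an error tolerance, the procedure chooses all ranks. Their total cost is at most about twice that of any model meeting half the tolerance (Theorem 2). For bounded networks, both results have polynomial-time implementations (Theorem 3).
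- **Stacked layers.** For tree-structured multilinear networks, the same guarantees hold for all layers at once, without an additive term (Theorem 4).
- **Lower bounds.** One-shot spectral truncation can end at an arbitrarily bad strict local minimum (Theorem 5). Under the Unique Games Conjecture, the factor in Theorem 1 is optimal for every $1\le r\le k$ when the number of layers is unbounded (Theorem 6).

| Approach | Setting | Squared error against the best rank-$r$ model |
|---|---|---|
| [Guo and Yu, 2025] | Feed-forward networks | No comparison |
| [Constantine et al., 2014; Zahm et al., 2020] | Nonlinear, Gaussian input | Unbounded ratio |
| [Diakonikolas et al., 2024] | Nonlinear, Gaussian input | Additive error; rank grows with a regularity bound |
| [Grasedyck, 2010; Oseledets, 2011] | Multilinear, $L$ layers | Factor $L$ at rank $r$ |
| [Mahankali et al., 2024] | Tensor trains | Factor $1+\gamma$; rank grows with $L$ |
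| Ours | Nonlinear with Gaussian inputs, or multilinear | Factor $\frac{k+1}{k+1-r}$ at rank $k$ (plus a small additive term in the nonlinear case) |

Table 1: Guarantees for selecting low-rank subspaces.

## 2 Related Work

### 2.1 Low-Rank Training

[Yang et al., 2020] train SVD factors with nuclear or Hoyer penalties, and [Guo and Yu, 2025] interleave this with truncation. Noise injection is used for compression by [Dai et al., 2018]. Recursive feature machines alternate between fitting a predictor and reweighting its input by the average gradient outer product [Radhakrishnan et al., 2024]. Our update uses both noise and this matrix.

The accounting behind our proof comes from Frequent Directions [Ghashami et al., 2016], which descends from [Misra and Gries, 1982]. That algorithm sketches a stream of matrix rows by subtracting a common amount from all squared singular values. Its approximation factor has the same form as ours. We supply an operation with this effect on an arbitrary nonlinear function, and an orthogonality property (Lemma 2) that makes the accounting valid there.

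### 2.2 Rank Selection

Recent allocation methods use measured or modeled layer errors as surrogates for the joint loss [Thoma et al., 2026; Bini et al., 2026].

The closest theory concerns Gaussian inputs. Active subspaces keep the leading eigenvectors of the gradient covariance and bound the error by the remaining eigenvalues [Constantine et al., 2014]. Oscillatory functions are known to mislead this rule [Zahm et al., 2020]. [Diakonikolas et al., 2024] first smooth the target isotropically. They obtain a subspace whose dimension is polynomial in $r$, the inverse additive error, and a regularity bound on the competitor. In our result, regularity affects only the running time. For selecting coordinates of Boolean functions, [Blais et al., 2018] obtain constant-factor relaxations of size and error through submodularity.

For multilinear models, higher-order, hierarchical and tensor-train SVDs lose a factor $L$ [De Lathauwer et al., 2000; Grasedyck, 2010; Oseledets, 2011]. For the higher-order SVD this is tight, even after alternating refinement [Fahrbach and Ghadiri, 2025].

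## 3 Preliminaries

### 3.1 Problem Formulation

We compress $L$ linear layers. Layer $l$ reads $x^l\in\mathbb R^{d_l}$, and $x=(x^1,\dots,x^L)$ is standard Gaussian in dimension $d=\sum_l d_l$. Other means and covariances within a block are handled by whitening. The case $L=1$ is the first layer of a network, or any single layer with Gaussian input. Larger $L$ describes layers on separate branches or time steps. Layers that feed one another are treated in Section 4.4.

Let $f(x)$ be the vector-valued function computed by the full-rank network. We write $|\cdot|$ for the Euclidean norm and $\|f\|^2=\mathbb E|f(x)|^2$. For matrices, $\|\cdot\|$ is the operator norm. We assume that $f$ is weakly differentiable and that

$$\|f\|\le1,\qquad \sum_i\|\partial_i f\|^2\le\Lambda \tag{1}$$

for some $\Lambda\ge1$. Every Lipschitz network satisfies this after scaling.

A *model of ranks* $r=(r_1,\dots,r_L)$ is a function $\varphi(W^1x^1,\dots,W^Lx^L)$ with $\operatorname{rank}W^l\le r_l$. The *head* $\varphi$ is any measurable map. Let $P=\operatorname{diag}(P^1,\dots,P^L)$ be the orthogonal projection onto the row spaces of the $W^l$. The best head is a conditional expectation, so we define

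$$\operatorname{Err}(P)=\|f-\mathbb E[f\mid Px]\|^2,\qquad \operatorname{OPT}(r)=\min_{\operatorname{rank}P^l\le r_l}\operatorname{Err}(P).$$

Thus $\operatorname{OPT}(r)$ is the least error over all weights and all downstream architectures. If $f$ is the regression function of the labels, it is the least excess squared loss.

One unit of rank in layer $l$ costs $c_l\in(0,1]$, and $\operatorname{size}(r)=\sum_l c_lr_l$. Taking $c_l$ proportional to the sum of the layer's input and output dimensions counts the parameters of its two factors.

### 3.2 Training Through a Noisy Layer

For a matrix $A$ with $\|A\|\le1$, consider the noisy layer $z=Ax+(I-AA^\top)^{1/2}\xi'$. Its output is again standard Gaussian. The optimal head for predicting $u(x)$ from $z$ is

$$(\Gamma_Au)(z)=\mathbb E[u(x)\mid z]=\mathbb E_\xi\,u\big(A^\top z+(I-A^\top A)^{1/2}\xi\big). \tag{2}$$

Here $\xi$ and $\xi'$ are independent standard Gaussian vectors. The *sensitivity matrix* $S(u)$ has entries $\langle\partial_iu,\partial_ju\rangle$. Its diagonal block for layer $l$ is $S^l(u)$.

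### 3.3 Hermite Expansions

Identify the degree-$p$ Hermite component $u_p$ of $u$ with a symmetric $p$-tensor, normalized so that $\|u\|^2=\sum_p\|u_p\|^2$. We use three standard facts [Janson, 1997].

**(F1)** The map $\Gamma_A$ acts on degree $p$ as $A^{\otimes p}$. Hence it is a contraction and $\Gamma_A\Gamma_{A'}=\Gamma_{AA'}$. For an orthogonal projection $P$, we have $\Gamma_Pu=\mathbb E[u\mid Px]$.

**(F2)** For a square matrix $K$, let $N_K$ act on degree $p$ as the sum of $K$ applied to each of the $p$ tensor factors. Then

$$\langle v,N_Ku\rangle=\sum_{i,j}K_{ij}\langle\partial_iv,\partial_ju\rangle .$$

In particular, $\sum_p p\|u_p\|^2=\operatorname{tr}S(u)$. If $B\succeq0$, then $\Gamma_{\exp(-hB)}=\exp(-hN_B)$, and $0\preceq N_B\preceq p\|B\|I$ on degree $p$.

**(F3)** For a unit vector $v$,

$$\|u\|^2-\|\Gamma_{I-vv^\top}u\|^2\le v^\top S(u)v.$$

Indeed, $N_{vv^\top}$ has nonnegative integer eigenvalues, and $\Gamma_{I-vv^\top}$ projects onto its kernel.

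## 4 Our Approach

### 4.1 A Theoretical Analysis of One Shrinkage Step

Fix competitor ranks $r$. They appear only in the analysis. For a function $u$ on $\mathbb R^{m_1}\times\dots\times\mathbb R^{m_L}$, define

$$\Delta(u)=\min_{\operatorname{rank}P^l\le r_l}\|u-\Gamma_Pu\|^2 .$$

This is the squared distance from $u$ to the models of ranks $r$, so $\Delta(f)=\operatorname{OPT}(r)$. The minimum exists because the projections form a compact set and $\sum_p\|P^{\otimes p}u_p\|^2$ converges uniformly in $P$.

For a minimizer $P$, write $u^*=\Gamma_Pu$ and $R=u-u^*$.

**Lemma 1** (Shrinking preserves low-rank models)**.** *For every block-diagonal contraction $K$, possibly rectangular,*

$$\Delta(\Gamma_Ku)\le\|\Gamma_KR\|^2\le\Delta(u).$$

*Proof.* Let $P'$ project onto the range of $KP$. Its blocks have ranks at most $r_l$. Since $KP=P'KP$, the function $\Gamma_Ku^*=\Gamma_{KP}u$ is fixed by $\Gamma_{P'}$, so it is a model of ranks $r$. Its difference from $\Gamma_Ku$ is $\Gamma_KR$, and $\Gamma_K$ is a contraction. ∎

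**Lemma 2** (Sensitivity splits at the best model)**.** *Suppose $\sum_pp^2\|u_p\|^2<\infty$. Then for each layer $l$,*

$$S^l(u)=S^l(u^*)+S^l(R),\qquad \operatorname{rank}S^l(u^*)\le\min(r_l,m_l).$$

*Proof.* Derivatives of $u^*$ vanish in directions orthogonal to the range of $P$. This gives the rank bound.

By (F2), the identity follows once we show that $\langle R,N_Ku^*\rangle=0$ for every block-diagonal $K$. Each $u_p^*$ lies in the range of $P^{\otimes p}$, so $N_Ku^*=N_{KP}u^*$. Write

$$KP=PKP+K',\qquad K'=(I-P)KP.$$

The function $N_{PKP}u^*$ is fixed by $\Gamma_P$, and is therefore orthogonal to $R$.

For the other part, let $J=K'-K'^\top$. This matrix is skew-symmetric and block-diagonal. It satisfies $JP=K'$, so $N_Ju^*=N_{K'}u^*$. Each rotated function $\Gamma_{\exp(sJ)}u^*$ is a model of ranks $r$. Hence

$$s\mapsto\|u-\Gamma_{\exp(sJ)}u^*\|^2$$

is minimized at $s=0$. The summability assumption permits termwise differentiation, which gives $\langle R,N_Ju^*\rangle=0$. ∎

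The optimality of $P$ is essential here. For a general projection the cross terms do not vanish. We will therefore choose a new best competitor at every step.

For an accuracy $\delta\in(0,1)$, set

$$\zeta=\delta/12,\qquad \eta=\zeta/\Lambda,\qquad \lambda=\zeta/d,\qquad h=\zeta\lambda^2\eta^2 . \tag{3}$$

**Lemma 3** (The effect of one step)**.** *Suppose $\sum_pp^2\|u_p\|^2\le\eta^{-2}$. Let $\mathcal A$ be a nonempty set of layers with $m_l\ge1$. For $l\in\mathcal A$, let $\hat S^l$ be symmetric, with $\hat S^l\succeq\lambda I$ and $\|\hat S^l-S^l(u)\|\le\zeta\lambda$. Let $B$ be block-diagonal, with blocks $c_l(\hat S^l)^{-1}$ for $l\in\mathcal A$ and zero elsewhere. Put*

$$w=\sum_{l\in\mathcal A}c_lm_l,\qquad b=\sum_{l\in\mathcal A}c_l\min(r_l,m_l),\qquad u'=\Gamma_{\exp(-hB)}u .$$

*Then*

$$\|u\|^2-\|u'\|^2\le2h(1+\zeta)w, \tag{4}$$

$$\Delta(u')\le\Delta(u)-2h\big((1-3\zeta)w-b\big). \tag{5}$$

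*Proof.* The assumptions give $(1-\zeta)\hat S^l\preceq S^l(u)\preceq(1+\zeta)\hat S^l$. By (F2),

$$(1-\zeta)w\le\langle u,N_Bu\rangle\le(1+\zeta)w .$$

Applying $1-e^{-2hs}\le2hs$ to the spectrum of $N_B$ proves (4).

Lemma 2 gives $S^l(u^*)\preceq S^l(u)$. So the matrix $(\hat S^l)^{-1/2}S^l(u^*)(\hat S^l)^{-1/2}$ has norm at most $1+\zeta$ and rank at most $\min(r_l,m_l)$. Taking traces yields $\langle u^*,N_Bu^*\rangle\le(1+\zeta)b$. Using Lemma 2 again, together with $b\le w$,

$$\langle R,N_BR\rangle\ge(1-\zeta)w-(1+\zeta)b\ge(1-2\zeta)w-b .$$

Next, $\|R_p\|\le\|u_p\|$ and $\|B\|^2\le\max_{l\in\mathcal A}c_l^2/\lambda^2\le w/\lambda^2$. Therefore $\|N_BR\|^2\le w/(\lambda\eta)^2$.

Now use Lemma 1 and the inequality $e^{-2hs}\le1-2hs+2h^2s^2$ for $s\ge0$:

$$\Delta(u')\le\|e^{-hN_B}R\|^2\le\Delta(u)-2h\big((1-2\zeta)w-b\big)+\frac{2h^2w}{\lambda^2\eta^2}.$$

The last term equals $2h\zeta w$, which proves (5). ∎

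### 4.2 Independent Layer-Wise Rank Selection

The algorithm has two modes.

- In **rank mode**, targets $0\le k_l\le d_l$ are given and we take all $c_l=1$. A layer is active while $m_l>k_l$. The run ends when no layer is active.
- In **tolerance mode**, a tolerance $\epsilon>2\delta$ is given. A layer is active while $m_l>0$. The run ends when no layer is active or the counter $\mathcal E$ reaches $\epsilon-\delta$.

> **Algorithm 1: Gradual Shrinkage and Truncation**
>
> 1. Set $A^l=e^{-\eta}I$ and $m_l=d_l$ for all $l$, and set $\mathcal E=0$. Write $A=\operatorname{diag}(A^1,\dots,A^L)$.
> 2. Repeat until the run ends:
>    - **Refit.** Let $u=\Gamma_Af$. For each active layer, obtain a symmetric $\hat S^l$ with $\|\hat S^l-S^l(u)\|\le\zeta\lambda$.
>    - **Truncate.** If some active $\hat S^l$ has a unit eigenvector $v$ with eigenvalue below $\lambda$, pick one such pair $(l,v)$. Let the columns of $V$ be an orthonormal basis of $v^\perp$. Set $A^l\leftarrow V^\top A^l$ and $m_l\leftarrow m_l-1$.
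>    - **Otherwise shrink.** For every active layer, set $A^l\leftarrow\exp\big(-hc_l(\hat S^l)^{-1}\big)A^l$. Add $2h\sum_{l\text{ active}}c_lm_l$ to $\mathcal E$.
> 3. Return the orthogonal projection $Q$ onto the row space of $A$.

Each layer's update uses only its own sensitivity block. Ranks never increase, and a deleted direction never returns. For a single layer and linear $f$, the shrinkage lowers all squared singular values at the same rate in the limit $h\to0$.

**Theorem 1** (The error bound for prescribed ranks)**.** *Assume independent Gaussian inputs and (1). In rank mode, Algorithm 1 stops within $d+1/h$ rounds and returns $Q$ with $\operatorname{rank}Q^l\le k_l$. Simultaneously for all $r$ with $r_l\le k_l$,*

$$\operatorname{Err}(Q)\le\frac{\operatorname{OPT}(r)+\delta}{1-\theta},\qquad\theta=\max_l\frac{r_l}{k_l+1}.$$

For equal ranks, the factor is below $2$ at $k=2r$. Without any extra rank, it is $r+1$.

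**Theorem 2** (The size bound for a prescribed tolerance)**.** *Under the same assumptions, in tolerance mode, Algorithm 1 stops within $d+1/(h\min_lc_l)$ rounds with $\operatorname{Err}(Q)\le\epsilon$. For every $r$ with $\operatorname{OPT}(r)<\epsilon-2\delta$, its final ranks $k$ satisfy*

$$\operatorname{size}(k)\le\frac{\epsilon}{\epsilon-\operatorname{OPT}(r)-2\delta}\,\operatorname{size}(r).$$

*Proof of Theorems 1 and 2.* Every update multiplies $A$ on the left by a block-diagonal contraction. Hence $\|A\|\le e^{-\eta}$ throughout, and

$$\sum_pp^2\|u_p\|^2\le\sum_pp^2e^{-2\eta p}\|f_p\|^2\le\eta^{-2}.$$

So Lemma 3 applies to every shrinkage round. Let $w_t$ and $b_t$ be its quantities in the $t$-th such round. Then $\mathcal E=2h\sum_tw_t$.

*The competitor bounds the counter.* By Lemma 1, initialization and truncation do not increase $\Delta$. Summing (5) and using $\Delta\ge0$ shows that, at every time,

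$$(1-3\zeta)\mathcal E\le\operatorname{OPT}(r)+2h\sum_tb_t .$$

The choice $r=0$ gives $\mathcal E\le4/3$. Each shrinkage round adds at least $2h\min_lc_l$ to $\mathcal E$, and there are at most $d$ truncations. This proves both bounds on the number of rounds. It also gives $3\zeta\mathcal E\le\delta/2$, so for every $r$,

$$\mathcal E\le\operatorname{OPT}(r)+2h\sum_tb_t+\delta/2 . \tag{6}$$

*The counter bounds the error.* The quantity $\|u\|^2$ decreases from $\|f\|^2$ in three ways.

- Initialization removes $\sum_p(1-e^{-2\eta p})\|f_p\|^2\le2\eta\Lambda=2\zeta$.
- By (F3), each truncation removes at most $(1+\zeta)\lambda$. The total is at most $2\zeta$.
- By (4), shrinkage removes at most $(1+\zeta)\mathcal E\le\mathcal E+2\zeta$.

Since $A=AQ$, we have $\|u\|=\|\Gamma_A\Gamma_Qf\|\le\|\Gamma_Qf\|$. Therefore

$$\operatorname{Err}(Q)=\|f\|^2-\|\Gamma_Qf\|^2\le\mathcal E+\delta/2 . \tag{7}$$

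*Rank mode.* Every active layer has $m_l\ge k_l+1$, so $b_t\le\theta w_t$. Then (6) gives $(1-\theta)\mathcal E\le\operatorname{OPT}(r)+\delta/2$. Together with (7), this proves Theorem 1.

*Tolerance mode.* One round adds at most $2hd\le\delta/2$ to the counter. So $\mathcal E\le\epsilon-\delta/2$ at the end, and (7) gives $\operatorname{Err}(Q)\le\epsilon$.

If all final ranks are zero, the size bound is immediate. Otherwise $\mathcal E\ge\epsilon-\delta$. Let $\tau$ be $2h$ times the number of shrinkage rounds. Since $w_t\ge\operatorname{size}(k)$ and $b_t\le\operatorname{size}(r)$, the definition of $\mathcal E$ and (6) give

$$\tau\operatorname{size}(k)\le\epsilon,\qquad \tau\operatorname{size}(r)\ge\epsilon-\operatorname{OPT}(r)-2\delta .$$

Dividing proves Theorem 2. ∎

**Remark 1** (Irregular targets)**.** The gradient bound may be placed on the competitor instead. Let $f$ be arbitrary with $\|f\|\le1$, and let $g$ be a model of ranks $r$ with $\operatorname{tr}S(g)\le\Lambda$. Use $\eta=\zeta^2/\Lambda$ in (3), and put $U=\Gamma_{e^{-\eta}I}$. The proof of Theorem 1 gives

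$$(1-\theta)\operatorname{Err}(Q)\le\|f\|^2-\|Uf\|^2+\Delta(Uf)+\delta .$$

Since $\Delta(Uf)\le\|Uf-g\|^2$, the right side is at most $\|f-g\|^2+2\langle f,g-Ug\rangle+\delta$. Also $\|g-Ug\|^2\le\eta\Lambda=\zeta^2$. Hence $\operatorname{Err}(Q)\le(\|f-g\|^2+2\delta)/(1-\theta)$.

**Remark 2** (Partly non-Gaussian inputs)**.** The proofs allow outputs in any Hilbert space. Suppose one layer reads $(s,x)$, where $s\in\mathbb R^j$ has any distribution and $x$ is an independent Gaussian. Regard $f(\cdot,x)$ as an element of $L^2(s)$. A rank-$r$ competitor depends on at most $r$ linear forms of $x$. Keeping $s$ and $Qx$ therefore gives the bound of Theorem 1 at rank $j+k$. This covers mixtures of $j+1$ Gaussians with a common covariance.

### 4.3 An Integrated Polynomial-Time Solution

Formula (2) expresses each refitted head through the full-rank network. The algorithm can thus be run without solving a nonconvex training problem.

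**Theorem 3** (Implementation by queries)**.** *In addition to (1), suppose $|f(x)|\le1$ for all $x$. With probability at least $0.99$, Algorithm 1 can be carried out with $\operatorname{poly}(d,\Lambda,1/\delta,1/\min_lc_l)$ evaluations of $f$, inner products of its outputs, and standard operations on matrices of order at most $d$.*

*Moreover, for independent standard Gaussian vectors $\xi_1,\dots,\xi_n$, the network*

$$F(x)=\frac1n\sum_{j=1}^nf\big(Qx+(I-Q)\xi_j\big)$$

*satisfies $\mathbb E_\xi\|f-F\|^2=(1+1/n)\operatorname{Err}(Q)$.*

*Proof.* Let $M=(I-A^\top A)^{1/2}$. Then $M^2\succeq(1-e^{-2\eta})I\succeq\eta I$. Differentiating the Gaussian density in (2) gives

$$\partial_iu(z)=\mathbb E_\xi\big[(AM^{-1}\xi)_i\,f(A^\top z+M\xi)\big].$$

So for independent standard Gaussian $z,\xi,\xi'$, the matrix

$$\big\langle f(A^\top z+M\xi),f(A^\top z+M\xi')\big\rangle\,(AM^{-1}\xi)(AM^{-1}\xi')^\top$$

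has mean $S(u)$. Each entry has second moment at most $\eta^{-2}$.

Take $\hat S$ to be the symmetrized average of $N$ fresh samples. By Markov's inequality for the squared Frobenius norm,

$$\Pr\big(\|\hat S-S(u)\|>\zeta\lambda\big)\le\frac{d^2}{N\eta^2\zeta^2\lambda^2}.$$

Cap the number of rounds at the bound in Theorem 1 or 2. A union bound shows that a polynomial $N$ suffices.

For the last statement, condition on $Qx$. Then $f(x)$ and the $n$ terms of $F(x)$ are independent and identically distributed. Their conditional variance has mean $\operatorname{Err}(Q)$, which gives the identity. ∎

With $n=1$, the result has the **original architecture**. Each $W^l$ becomes $W^lQ^l$, and its bias is shifted by $W^l(I-Q^l)\xi_1^l$. This costs a factor of two in expected error relative to the optimal head.

### 4.4 Stacked Layers in Multilinear Networks

We now allow compressed layers to feed one another. Consider a network that applies fixed orthonormal features to independent inputs and then combines hidden vectors multilinearly along a tree. Multiplicative recurrent networks and convolutional arithmetic circuits are examples [Cohen et al., 2016]. Weights are not tied across layers.

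Such a network is described by a coefficient tensor $T$, and mean squared error equals squared Frobenius distance. Let $I_l$ be the set of inputs upstream of layer $l$. Number children before parents, so that

$$j<l\quad\Longrightarrow\quad I_j\subseteq I_l\ \text{ or }\ I_j\cap I_l=\emptyset. \tag{8}$$

Write $T_{(l)}$ for the unfolding whose rows are indexed by the modes in $I_l$. The models of ranks $r$ are the tensors $Y$ with $\operatorname{rank}Y_{(l)}\le r_l$ for all $l$ [Grasedyck, 2010]. In this subsection, $\operatorname{OPT}(r)$ is the least value of $\|T-Y\|_F^2$ among them.

> **Algorithm 2: One Sweep of Shrinkage**
>
> 1. Set $X_0=T$.
> 2. For $l=1,\dots,L$, compute the singular values $\sigma_i$ and left singular vectors $v_i$ of $(X_{l-1})_{(l)}$. Choose $\mu_l\ge0$ and set
> $$A_l=\sum_{\sigma_i^2>\mu_l}\sqrt{1-\mu_l/\sigma_i^2}\;v_iv_i^\top,\qquad X_l=A_lX_{l-1},$$
> where $A_l$ acts on the modes in $I_l$.
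> 3. Return $\hat T=A_1A_2\cdots A_LX_L$.

**Theorem 4** (Depth-independent bounds for multilinear networks)**.**

*(a) Take $\mu_l=\sigma_{k_l+1}^2$ at step $l$, reading missing singular values as zero. Then $\hat T$ has ranks at most $k$. For all $r$ with $r_l\le k_l$, and $\theta$ as in Theorem 1,*

$$\|T-\hat T\|_F^2\le\operatorname{OPT}(r)/(1-\theta).$$

*(b) Let $0<\epsilon<\|T\|_F^2$. There is a common threshold $\mu$ such that $\mu_l=\mu c_l$ gives $\|T-\hat T\|_F^2\le\epsilon$. The resulting ranks satisfy $\operatorname{size}(k)\le\epsilon\operatorname{size}(r)/(\epsilon-\operatorname{OPT}(r))$ whenever $\operatorname{OPT}(r)<\epsilon$.*

*Proof.* Applying $A_l$ makes the rank of unfolding $l$ at most $\operatorname{rank}A_l$. By (8), each $A_j$ with $j<l$ acts entirely on its rows or entirely on its columns. Hence $\operatorname{rank}\hat T_{(l)}\le\operatorname{rank}A_l$.

The $A_l$ are symmetric contractions, so $\langle T,\hat T\rangle=\|X_L\|_F^2$ and $\|\hat T\|_F\le\|X_L\|_F$. Writing $\sigma_{l,i}$ for the singular values at step $l$, we get

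$$\|T-\hat T\|_F^2\le\mathcal E:=\|T\|_F^2-\|X_L\|_F^2=\sum_l\sum_i\min(\sigma_{l,i}^2,\mu_l). \tag{9}$$

Let $\mathcal M_l$ be the closed set of tensors satisfying $\operatorname{rank}Y_{(j)}\le r_j$ for all $j>l$. Define

$$\Phi_l=\max_{Y\in\mathcal M_l}\big(2\langle X_l,Y\rangle-\|Y\|_F^2\big).$$

Then $\Phi_0=\|T\|_F^2-\operatorname{OPT}(r)$ and $\Phi_L=\|X_L\|_F^2$.

We claim that $\Phi_l\ge\Phi_{l-1}-\mu_lr_l$. View all tensors as matrices through unfolding $l$. Let $Y$ attain $\Phi_{l-1}$, and let $\Pi=Y^+Y$ project onto its row space. Then $\operatorname{rank}\Pi\le r_l$ and $\Phi_{l-1}\le\|X_{l-1}\Pi\|_F^2$. By construction, $X_l^\top X_l\succeq X_{l-1}^\top X_{l-1}-\mu_lI$. Therefore

$$\|X_l\Pi\|_F^2\ge\Phi_{l-1}-\mu_lr_l .$$

The tensor $X_l\Pi=(X_lY^+)Y$ comes from $Y$ by a linear map on the modes in $I_l$. By (8), it lies in $\mathcal M_l$. Substituting it in the definition of $\Phi_l$ proves the claim. Summing over $l$ gives

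$$\mathcal E\le\operatorname{OPT}(r)+\sum_l\mu_lr_l . \tag{10}$$

For (a), equation (9) gives $\mathcal E\ge\sum_l(k_l+1)\mu_l$. The last term of (10) is thus at most $\theta\mathcal E$.

For (b), $\mathcal E$ is continuous in $\mu$. It is zero at $\mu=0$ and equals $\|T\|_F^2$ for large $\mu$. Choose $\mu$ with $\mathcal E=\epsilon$, a value that bisection approximates. Then (9) gives $\mu\operatorname{size}(k)\le\epsilon$, and (10) gives $\mu\operatorname{size}(r)\ge\epsilon-\operatorname{OPT}(r)$. ∎

## 5 Performance Evaluation

We return to the Gaussian setting and evaluate the guarantee through lower bounds.

### 5.1 Setup

For a vector $a$, let $\psi_a(x)=(\cos\langle a,x\rangle,\sin\langle a,x\rangle)$. Given frequencies $a_j$ and weights $\pi_j\ge0$ summing to one, define $f=(\sqrt{\pi_j}\,\psi_{a_j})_j$. This is a one-hidden-layer network with $|f|=1$, whose weight rows are the $a_j$. By (2),

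$$\Gamma_A\psi_a=e^{-(|a|^2-|Aa|^2)/2}\,\psi_{Aa}.$$

It follows, by direct computation, that

$$\operatorname{Err}(P)=\sum_j\pi_j\big(1-e^{-|(I-P)a_j|^2}\big),\qquad S(f)=\sum_j\pi_ja_ja_j^\top . \tag{11}$$

### 5.2 During-Training Versus Post-Training Selection

**Theorem 5** (One-shot truncation with fine-tuning can fail)**.** *For every $k\ge2$ and $\epsilon\in(0,1/2)$, there is a network of this form, with $L=1$ and $d=k+1$, such that:*

1. *$\operatorname{OPT}(2)\le\epsilon$. Hence Algorithm 1 reaches error at most $3(\epsilon+\delta)$ at rank $k$.*
2. *The top $k$ right singular vectors of the weight matrix span the same subspace as the top $k$ eigenvectors of $S(\Gamma_{sI}f)$, for every smoothing level $s\in(0,1]$. The projection $P_0$ onto this subspace has $\operatorname{Err}(P_0)\ge1-2\epsilon$.*
3. *$P_0$ is a strict local minimum of $\operatorname{Err}$ among rank-$k$ projections.*

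*Proof.* Use coordinates $0,\dots,k$. Choose $\omega\ge1$ with $2\omega^2e^{-\omega^2}<\epsilon/k$. Put $\Omega^2=k\omega^2/\epsilon$ and $\nu^2=\Omega^2+\omega^2$. The frequencies are:

- $\Omega e_1\pm\omega e_0$, each with weight $(1-\epsilon)/2$;
- $\nu e_1,\dots,\nu e_k$, each with weight $\epsilon/k$.

Keeping $e_0$ and $e_1$ gives error at most $\epsilon$. Part 1 then follows from Theorem 1, since $\theta\le2/3$.

Both $\sum_ja_ja_j^\top$ and $S(f)$ are diagonal, with their unique smallest entry at coordinate $0$. All frequencies have length $\nu$, so $S(\Gamma_{sI}f)$ is a positive multiple of $S(f)$. Every rule in part 2 therefore selects $P_0=I-e_0e_0^\top$. Its error is $(1-\epsilon)(1-e^{-\omega^2})\ge1-2\epsilon$.

A nearby rank-$k$ projection has the form $I-vv^\top$, with $v=(v_0,y)$, $y\in\mathbb R^k$ and $v_0=\sqrt{1-|y|^2}$. By (11), one minus its error is

$$G(y)=(1-\epsilon)e^{-\Omega^2y_1^2-\omega^2v_0^2}\cosh(2\Omega\omega v_0y_1)+\frac\epsilon k\sum_{j=1}^ke^{-\nu^2y_j^2}.$$

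Expanding at zero gives

$$G(y)-G(0)=(1-\epsilon)e^{-\omega^2}\big[(2\omega^2-1)\Omega^2y_1^2+\omega^2|y|^2\big]-\frac{\epsilon\nu^2}{k}|y|^2+O(|y|^4).$$

The bracket is at most $2\omega^2\nu^2|y|^2$. By the choice of $\omega$, the quadratic part is negative definite. This proves part 3. ∎

The function $\operatorname{Err}$ already optimizes over all heads. So no retraining of the head, combined with a small change of the truncated layer, repairs this failure. Only one direction is removed in the example. It therefore also defeats deleting directions one at a time by these scores without shrinkage.

### 5.3 Optimality of the Approximation Factor

We use the following theorem of [Bansal and Khot, 2010]. Assume the Unique Games Conjecture, and fix $q\ge2$ and $\gamma>0$. For a $q$-uniform hypergraph with vertex weights summing to one, it is NP-hard to distinguish these cases:

- **Yes:** there are disjoint vertex sets $V_1,\dots,V_q$, each of weight at least $(1-\gamma)/q$, such that every hyperedge contains at most one vertex of each set.
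- **No:** every vertex cover has weight at least $1-\gamma$.

**Theorem 6** (The factor cannot be improved)**.** *Assume the Unique Games Conjecture. Fix integers $1\le r\le k$ and a number $1\le\alpha<(k+1)/(k+1-r)$. For some $\delta>0$, it is NP-hard to find $Q$ with all ranks at most $k$ and*

$$\operatorname{Err}(Q)\le\alpha\operatorname{OPT}(r,\dots,r)+\delta,$$

*when $L$ is part of the input. This holds for explicitly given networks with $|f|=1$, $d_l=k+1$ and $\Lambda=O(L)$.*

*Proof.* Take $q=k+1$ and a hypergraph with vertex weights $\pi_v$. Create one layer for each hyperedge $l$, with one input coordinate $e_{l,v}$ for each $v\in l$. Use the network of Section 5.1 with frequencies

$$a_v=\omega\sum_{l\ni v}e_{l,v},$$

where $\omega$ is a constant chosen below. Then $\operatorname{tr}S(f)\le\omega^2L$.

In the Yes case, keep in every layer the coordinates of the vertices in $V_1\cup\dots\cup V_r$. Each layer has rank at most $r$, and the frequencies of these vertices are fully retained. Hence

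$$\operatorname{OPT}(r,\dots,r)\le1-r(1-\gamma)/q .$$

In the No case, let $Q$ have all ranks at most $q-1$. For each hyperedge $l$,

$$\sum_{v\in l}|(I-Q^l)e_{l,v}|^2=\operatorname{tr}(I-Q^l)\ge1 .$$

So some $v\in l$ has $|(I-Q)a_v|^2\ge\omega^2/q$. The vertices with this property form a cover. By (11),

$$\operatorname{Err}(Q)\ge(1-\gamma)\big(1-e^{-\omega^2/q}\big).$$

Since $\alpha(1-r/q)<1$, we can choose $\gamma$ and $\delta$ small and $\omega$ large so that

$$\alpha\big(1-r(1-\gamma)/q\big)+\delta<(1-\gamma)\big(1-e^{-\omega^2/q}\big).$$

Evaluating (11) at the returned $Q$ to constant accuracy then distinguishes the two cases. ∎

These instances satisfy the hypotheses of Theorem 3. Under the conjecture, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time factor with arbitrarily small additive error is therefore exactly $(k+1)/(k+1-r)$.

## 6 Final Remarks

For squared error and layers with independent Gaussian inputs, gradual and irreversible layer-wise decisions compete with the best jointly chosen low-rank model. Under the Unique Games Conjecture and standard complexity assumptions, no efficient joint search has a better worst-case factor. The same upper bound holds across all layers of a tree-structured multilinear network.

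The results have limits. They concern our shrinkage rule, and we make no corresponding claim for nuclear or Hoyer penalties. The implementation needs queries to the full-rank network, and its polynomial step count is far too conservative for direct use. We do not know the best factor for a single layer. We also do not cover stacked nonlinear layers with general activation distributions.

## Ethical Statement

This work is mathematical and uses no data or human subjects.
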